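# HOW MANY EXPECTILES KEEP DISTRIBUTIONAL REINFORCEMENT LEARNING AHEAD? LEARNING TIMES IN LINEAR NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent theory of two-layer linear networks finds that distributional reinforcement learning (dRL) learns at least as fast as classical RL (cRL). That comparison is derived for two states and for a squared-error surrogate of the expectile loss. We treat the expectile loss itself, for any number of states. We assume single-step prediction, gradient flow, whitened inputs of dimension $d$, rewards with second moment at most one, and $M$ evenly spaced expectile levels. The readout starts at zero and the input layer is isotropic with scale $\alpha$.

For scalar inputs, dRL reaches the half-rise of the value no later than cRL, at every $\alpha$. As $\alpha\to0$, its worst-case speedup has order $(1+M\sqrt s)^{1/2}$ for a small value signal $s$. For general inputs and $\alpha\le(\varepsilon/M)^4$, the worst-case time to reach a small time-averaged value error $\varepsilon$ is $\varepsilon^{-1}(1+M\sqrt\varepsilon)^{-1/2}$, up to factors polynomial in $d$ and $\log(1/\alpha)$ and an additive logarithm. The lower bound uses three states, two of them rare, and shows that dRL can be slower than cRL by an arbitrarily large factor. For $\varepsilon\ll s\ll1$, order $s^2\varepsilon^{-5/2}$ expectiles are necessary and, up to the same kind of factors, sufficient for dRL to stay ahead on every task.

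## 1 INTRODUCTION

A distributional agent predicts many statistics of its rewards, yet it often acts on the mean alone (Bellemare et al., 2017). The other predictions can then help only through what they share with the mean prediction, such as a learned representation (Lyle et al., 2019). Does this sharing make the mean faster to learn?

Anonymous (2026) studied this question in two-layer linear networks. Their central speed result is the inequality $s^{\rm dRL}\ge s^{\rm cRL}$ between the singular values that drive learning (their Eq. 30), from which they conclude that dRL is never the slower learner. The derivation has three restrictions. The network regresses on expectiles supplied by an oracle, and the true loss is treated by local approximation and simulation. The task has two states, so there is only one mode to learn. Finally, for skewed rewards the guaranteed ratio is one, however many expectiles are used.

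We remove these restrictions. The answer is governed by the rate

$$\Lambda(\varepsilon)=\varepsilon\sqrt{1+M\sqrt\varepsilon}.\tag{1}$$

Opposite expectiles average to the mean up to an error quadratic in their asymmetry. At accuracy $\varepsilon$, about $1+M\sqrt\varepsilon$ outputs therefore have to carry the value signal, and we construct rewards that hide it from all the others.

In the setting of Sec. 2, our contributions are: (i) for two states, a comparison of half-rise times at every initialization scale, the exact limiting speedup, and its worst-case order (Sec. 3); (ii) for any number of states, upper and lower bounds showing that $1/\Lambda(\varepsilon)$ is the worst-case learning time, up to logarithmic and dimension factors (Sec. 4.1); and (iii) the resulting threshold on the number of expectiles, below which dRL can lose to cRL on three states (Sec. 4.2). The appendix contains all proofs.

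## 2 BACKGROUND AND THEORETICAL SETUP

### 2.1 Tasks and expectile losses

A *task* is a joint law of an input $x\in\mathbb R^d$ and a reward $r$, with

$$\mathbb Ex=0,\qquad \mathbb Exx^\top=I,\qquad \mathbb Er^2\le1.$$

Write $\mu=\mathbb Er$ and $v^*=\mathbb E[rx]$. The best affine value function is $V^*(x)=\mu+v^*\cdot x$, and the *value signal* is $s=|v^*|\le1$. For $Z$ states with centered, whitened one-hot codes, $d=Z-1$ and $V^*$ is the expected reward of the state.

We index the expectile level $\tau$ by $a=2\tau-1$. The expectile loss (Newey & Powell, 1987) and its derivative are

$$\rho_a(y)=\tfrac12(y^2+ay|y|),\qquad \psi_a(y)=y+a|y|.$$

The $a$-expectile $e_a$ of $r$ solves $\mathbb E\psi_a(r-e_a)=0$.

The **dRL network** has an odd number $M\ge3$ of levels, evenly spaced from $-\bar a$ to $\bar a$, where $0<\bar a<1$. Anonymous (2026) use $M=9$ and $\bar a=0.8$. The **cRL network** has only the level $a=0$. Unless stated otherwise, the positive constants $c,C,s_0$ depend only on $\bar a$, and $c,C$ may change from line to line.

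### 2.2 Networks and their dynamics

Both networks compute $\hat y=UAx+b$ and follow gradient flow on

$$L(W,b)=\sum_a\mathbb E\rho_a(r-\hat y_a),\qquad W=UA.$$

With $G=-\nabla_WL$ and $g=-\nabla_bL$, the flow is

$$\dot A=U^\top G,\qquad \dot U=GA^\top,\qquad \dot b=g.\tag{2}$$

We initialize $U=0$, $b=0$ and $A^\top A=\alpha^2I_d$, and put $\ell=\log(1/\alpha)$. The two networks thus start with the same representation and the same value prediction. Any hidden width of at least $d$ is allowed. The flow stays in the initial column space of $A$, so we take $A$ square with $A(0)=\alpha I$.

### 2.3 Measures of learning speed

Both networks are judged on their mean output $\hat y_0=v\cdot x+b_0$. For $d=1$, the *half-rise time* $t_{1/2}$ is the first time at which $v=v^*/2$. For general $d$, let $\mathrm{err}(t)^2=\mathbb E(\hat y_0-V^*)^2$ and define the *learning time*

$$T(\varepsilon)=\inf\Big\{t_0>0:\ \frac2t\int_{t/2}^t\mathrm{err}^2\le\varepsilon^2\ \text{ for all }t\ge t_0\Big\}.$$

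Beyond this time, the root mean square value error over the second half of training stays at most $\varepsilon$.

## 3 WITH TWO STATES, THE EXPECTILE LOSS NEVER DELAYS THE HALF-RISE

Two states give a scalar input. Further input coordinates with conditional mean zero given $(x_1,r)$ receive no gradient and can be discarded. This covers isotropic Gaussian input noise at the population level.

**Theorem 1.** *Consider any task with $d=1$ and $s>0$. Let*
$$G^\circ_a=\mathbb E[x\,\psi_a(r-e_a)],\qquad \lambda=\Big(\sum_a (G^\circ_a)^2\Big)^{1/2},$$
*where $e_a$ are the expectiles of the pooled reward distribution.*

*(a) For every $\alpha>0$, $t_{1/2}^{\rm dRL}\le t_{1/2}^{\rm cRL}$.*

*(b) As $\alpha\to0$, $t_{1/2}^{\rm cRL}/t_{1/2}^{\rm dRL}\to\lambda/s$.*

*(c) Always $\lambda/s\ge c\sqrt{1+M\sqrt s}$. For every $s\le s_0$, some task with two equiprobable states and signal $s$ has $\lambda/s\le C\sqrt{1+M\sqrt s}$.*

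Part (a) holds because the additional outputs make the input weight larger at each value of the mean readout, and a larger input weight speeds up that readout until the half-rise. Part (b) identifies what replaces the surrogate's singular value under the true loss.

Part (c) also sharpens the surrogate inequality. For equiprobable inputs $x=\pm1$, we have $s^{\rm cRL}=s$, and $s^{\rm dRL}$ is within constant factors of $\lambda$ (App. C). The guarantee $s^{\rm dRL}/s^{\rm cRL}\ge1$ therefore improves to order $\sqrt{1+M\sqrt s}$ for all reward distributions, and this order is optimal.

## 4 WITH MORE STATES, THE NUMBER OF EXPECTILES DECIDES THE COMPARISON

### 4.1 The worst-case learning time

The cRL network has one mode, which contains the entire value function. The dRL network can divide the value function among several modes, and a weak mode may hold a part that is needed for accuracy $\varepsilon$. Our main theorem bounds how long this part can take to learn.

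**Theorem 2.** *Let $0<\varepsilon\le1/2$ and $\alpha\le(\varepsilon/M)^4$.*

*(a) On every task,*
$$T^{\rm dRL}(\varepsilon)\le C\Big(\log\frac M\varepsilon+\frac{d^{7/2}\ell^2}{\Lambda(\varepsilon)}\Big).$$

*(b) For every $s\in[3\varepsilon,s_0]$, there is a three-state task with $d=2$ and signal $s$, independent of $\alpha$, on which*
$$T^{\rm dRL}(\varepsilon)\ge\frac{c\,\ell}{\Lambda(\varepsilon)}.$$

*(c) On every task with $s\ge2\varepsilon$, we have $c\,\ell/s\le T^{\rm cRL}(\varepsilon)\le C\ell/s$.*

Part (a) needs no spectral gap, no symmetry or smoothness of the reward distribution, and no realizability of the expectiles. Its proof (App. D) first shows that the excess loss falls to $\omega^2$ on a timescale proportional to $1/\omega$, up to logarithmic and dimension factors. It then shows that an excess loss of order $\Lambda(\varepsilon)^2$ already forces value error $\varepsilon$.

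The task in part (b) has one deterministic state and two rare stochastic states (App. E). The stochastic states differ in mean, but their expectiles agree whenever $|a|\ge C\sqrt\varepsilon$. The dRL network quickly learns to separate the deterministic state from the other two. It then stays on a plateau where it cannot tell those two apart.

### 4.2 How many expectiles are needed

**Corollary 3.** *Let $3\varepsilon\le s\le s_0$ and $\alpha\le(\varepsilon/M)^4$.*

*(a) If $M\ge Cd^7\ell^2s^2\varepsilon^{-5/2}$, then $T^{\rm dRL}(\varepsilon)<T^{\rm cRL}(\varepsilon)$ on every task with input dimension $d$ and signal $s$.*

*(b) Some three-state task with signal $s$ has $T^{\rm dRL}(\varepsilon)/T^{\rm cRL}(\varepsilon)\ge cs/\Lambda(\varepsilon)$. In particular, dRL is slower if $\varepsilon\le cs$ and $M\le cs^2\varepsilon^{-5/2}$.*

*Proof.* Compare the three parts of Theorem 2, using $\sqrt M\varepsilon^{5/4}\le\Lambda(\varepsilon)\le\varepsilon+\sqrt M\varepsilon^{5/4}$. The additive term in Theorem 2(a) is at most $C\ell$, which is a small fraction of $c\ell/s$ once $s_0$ is small. ∎

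At $\alpha=(\varepsilon/M)^4$, the two thresholds differ by a factor $Cd^7\log^2(M/\varepsilon)$, so the exponent $5/2$ is sharp. For any fixed $M$ and $s\le s_0$, the worst-case slowdown is unbounded as $\varepsilon\to0$. The conclusion that dRL is never slower therefore does not extend to three states under this measure of speed.

## 5 DISCUSSION

In this model, the speed advantage of dRL depends on the required accuracy. It is unconditional for the half-rise with two states. For accurate value learning with more states, it can be guaranteed only if enough expectiles lie near the mean.

**Relation to prior work.** The model and the question come from Anonymous (2026), who build on Saxe et al. (2014). For squared loss, our initialization is solved exactly by Varre et al. (2023) and Martin et al. (2026), whose formulas do not cover the expectile loss. For general smooth losses satisfying a Polyak–Łojasiewicz inequality, Zhang & Peyré (2026) prove global convergence. At our initialization their rate is of order $\alpha^2$, which gives times of order $\alpha^{-2}$ where Theorem 2(a) is polylogarithmic in $1/\alpha$. Sun et al. (2022) study optimization benefits of distributional losses through gradient stability, and Lampinen & Ganguli (2019) and Milanesio et al. (2026) study how auxiliary outputs affect generalization. I know of no earlier version of the law (1) or of the threshold in Corollary 3.

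Several tools are borrowed. The conservation law in App. A is standard (Du et al., 2018), and the propagator identity in Lemma 5 appears in Zhang & Peyré (2026). Escape from the origin along the top singular direction of the gradient is studied by Li et al. (2021). Lemma 6 adapts the "improve or localize" idea of Jin et al. (2018), and Lemma 7 uses the usual regret argument for online gradient descent (Zinkevich, 2003). Symmetric second differences of expectiles underlie the skewness measures of Eberl & Klar (2022).

**Limitations.** The bounds in Theorem 2 differ by a factor $d^{7/2}\ell$ and an additive logarithm, and I have not determined whether these are necessary. The upper bound controls a time-averaged error. The lower bound is a worst case, with rare states and correspondingly large rewards. The zero readout differs from the random balanced initialization of Anonymous (2026), and Theorem 1(a) uses it. Sampling noise, bootstrapping and nonlinear networks are not covered.

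## REFERENCES

Anonymous. Representational advantage of distributional reinforcement learning. Submitted to ICLR 2027, 2026.

M. G. Bellemare, W. Dabney, and R. Munos. A distributional perspective on reinforcement learning. *ICML*, 2017.

S. S. Du, W. Hu, and J. D. Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. *NeurIPS*, 2018.

A. Eberl and B. Klar. Expectile-based measures of skewness. *Scandinavian Journal of Statistics*, 2022.

C. Jin, P. Netrapalli, and M. I. Jordan. Accelerated gradient descent escapes saddle points faster than gradient descent. *COLT*, 2018.

A. K. Lampinen and S. Ganguli. An analytic theory of generalization dynamics and transfer learning in deep linear networks. *ICLR*, 2019.

Z. Li, Y. Luo, and K. Lyu. Towards resolving the implicit bias of gradient descent for matrix factorization: Greedy low-rank learning. *ICLR*, 2021.

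C. Lyle, M. G. Bellemare, and P. S. Castro. A comparative analysis of expected and distributional reinforcement learning. *AAAI*, 2019.

S. Martin, F. Bach, and G. Biroli. Silent alignment in two-layer linear networks: A high-dimensional perspective. arXiv:2610.29864, 2026.

F. Milanesio, A. Ingrosso, and M. Osella. An analytical theory of auxiliary learning. arXiv:2609.29774, 2026.

W. K. Newey and J. L. Powell. Asymmetric least squares estimation and testing. *Econometrica*, 1987.

A. M. Saxe, J. L. McClelland, and S. Ganguli. Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. *ICLR*, 2014.

K. Sun, B. Jiang, and L. Kong. How does return distribution in distributional reinforcement learning help optimization? arXiv:2209.14513, 2022.

A. Varre, M.-L. Vladarean, L. Pillaud-Vivien, and N. Flammarion. On the spectral bias of two-layer linear networks. *NeurIPS*, 2023.

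S. Zhang and G. Peyré. Global exponential convergence of two-layer linear network training. arXiv:2610.09356, 2026.

M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

# APPENDIX

## A BASIC PROPERTIES OF THE FLOW

We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_2$ for the $L^2$ norm of a random variable.

Put $\kappa=1-\bar a$. The difference quotients of $\psi_a$ lie in $[\kappa,2]$. By whitening, $L$ is $\kappa$-strongly convex in $(W,b)$ with a 2-Lipschitz gradient. The excess loss $\mathcal E=L-\min L$ therefore satisfies

$$2\kappa\mathcal E\le|G|^2+|g|^2\le4\mathcal E.\tag{3}$$

With $\theta=(A,U,b)$, we have $\dot{\mathcal E}=-|\dot\theta|^2$. Differentiating with (2) shows that

$$AA^\top-U^\top U=\alpha^2I.\tag{4}$$

The grid is symmetric, so the initial loss is at most $M/2$. Since $\rho_a(y)\ge\kappa y^2/2$, and (4) gives $WW^\top\succeq(UU^\top)^2$, at all times

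$$|W|^2+|b|^2\le4M/\kappa,\qquad \|A\|^2+\|U\|^2\le\alpha^2+2\|W\|.\tag{5}$$

In particular, the flow exists globally.

Let $Q=\binom{A^\top}{U}$ and $\widehat G=\begin{pmatrix}0&G^\top\\G&0\end{pmatrix}$. The weight equations become $\dot Q=\widehat GQ$. The nonzero eigenvalues of $\widehat G$ are plus and minus the nonzero singular values of $G$.

Finally, let $n(\eta)$ count the levels with $a^2\le\eta$. Then $n(\eta)\le C(1+M\sqrt\eta)$ for all $\eta>0$, and $n(\eta)\ge c(1+M\sqrt\eta)$ for $\eta\le1$.

## B REWARDS THAT HIDE A MEAN DIFFERENCE

**Lemma 4.** *Let $0<\zeta\le1/20$ and $0<\delta<\zeta/4$. There are random variables $\xi$, uniform on $\{\pm1\}$, and $y\in[-\frac12,\frac12]$ with $\mathbb Ey=0$, $\mathbb E[\xi y]=\delta$, and $\mathbb E|y-q|\ge\frac14$ for all $q$. Moreover, the functions $N_a(q)=\mathbb E[\xi\psi_a(y-q)]$ are bounded by $2\zeta$ and are $6\zeta$-Lipschitz. At the expectiles $e_a$ of $y$,*
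$$0\le N_a(e_a)\le\delta,\qquad N_a(e_a)=0\quad\text{if }a^2\ge16\delta/\zeta.$$

*Proof.* Put $h=\sqrt{\delta/\zeta}<\frac12$ and $\varphi(q)=q/\max(q^2,h^2)$. Second derivatives below are signed measures. Let $\Omega$ be the restriction of $|\varphi'|\,dq+\frac12|\varphi''|$ to $[-\frac12,\frac12]$. It is symmetric, with mass at most $4/h+3/h^2\le5/h^2$. So $2\delta\Omega$ has mass at most $\frac12$. Complete it to a probability measure $P$ by adding equal atoms at $\pm\frac12$.

Let $D(q)=\int|y-q|\,dP(y)$. Then $D\ge\frac14$, $|D'|\le1$ and $D''=2P$. Also $D\le\frac12$ on $[-\frac12,\frac12]$, and $D(q)=|q|$ outside this interval. Define

$$\Delta=-\delta D\varphi,\qquad \chi=\tfrac12\Delta''.$$

The function $\Delta$ equals $\delta$ for $q\le-\frac12$ and $-\delta$ for $q\ge\frac12$. Hence $\chi$ is supported on $[-\frac12,\frac12]$ and has total mass zero. By the product rule,

$$|\chi|\le\delta(P/h+\Omega)\le(\zeta h+\tfrac12)P\le P.$$

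The first of these inequalities also bounds the total variation of $\chi$ by $6\zeta$. Give $y$ the conditional law $P+\xi\chi$.

The function $\mathbb E[\xi|y-q|]=\int|y-q|\,d\chi$ has the same second derivative as $\Delta$. Their difference is affine and bounded, and takes opposite values at the two ends of the line, so it vanishes. Evaluating at $q\le-\frac12$ gives $\mathbb E[\xi y]=\delta$. Thus $N_a=\delta+a\Delta$. The stated bounds follow, since $|\Delta|\le\delta/(2h)\le\zeta$ and $\Delta$ is $6\zeta$-Lipschitz.

The expectile equation reads $e_a=aD(e_a)$. Therefore $|e_a|\ge|a|/4$ and

$$N_a(e_a)=\delta\big(1-e_a\varphi(e_a)\big)=\delta\,(1-e_a^2/h^2)_+.\qquad∎$$

## C LEARNING SPEED WITH SCALAR INPUTS

We prove Theorem 1. Orient $x$ so that $v^*=s$. Now $U=u$ is a vector, and (4) gives $A=\sqrt{\alpha^2+|u|^2}$. The mean output satisfies

$$v=Au_0,\qquad \dot u_0=A(s-v).\tag{6}$$

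**Part (a).** Before the half-rise, $u_0\ge0$ and $Au_0\le s/2$. Put $B=\sqrt{\alpha^2+u_0^2}\le A$. Then

$$A(s-Au_0)-B(s-Bu_0)=(A-B)\big(s-(A+B)u_0\big)\ge0.$$

So $\dot u_0\ge B(s-Bu_0)$, and the cRL network satisfies this relation with equality. By scalar comparison, $u_0^{\rm dRL}\ge u_0^{\rm cRL}$ until the dRL half-rise. Hence $v^{\rm dRL}\ge v^{\rm cRL}$ until then, which proves (a).

**Part (b).** The task and $M$ are fixed, and $O(\cdot)$ refers to $\alpha\to0$. Note that $\lambda\ge G_0^\circ=s$. Fix a small $\eta<s/2$, and let $t_\eta$ be the first time at which $A^2=\eta$. Before that time $|W|\le\eta$, so the half-rise has not occurred. Strong convexity in $b$ gives

$$|b-(e_a)_a|\le|(e_a)_a|\,e^{-\kappa t}+2\eta/\kappa.$$

Hence $|G-G^\circ|\le\gamma:=C\eta$ on $[t_1,t_\eta]$, for some $t_1$ independent of $\alpha$. Take $\eta$ small enough that $\gamma<\lambda/4$.

Let $R=u/A$, so that $|R|<1$. By (2), $\dot R=G-R(R\cdot G)$ and $(\log A)'=R\cdot G$. As $G$ is bounded, $A(t_1)=O(\alpha)$. On $[t_1,t_\eta]$, the alignment $f=R\cdot G^\circ/\lambda$ satisfies

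$$\dot f\ge\lambda(1-f^2)-2\gamma,\qquad |(\log A)'-\lambda f|\le\gamma.$$

While $f\le-\frac12$, $\log A$ decreases at rate at least $\lambda/4$. Since $A\ge\alpha$, the alignment exceeds $-\frac12$ within time $O(1)$. On $[-\frac12,1-3\gamma/\lambda]$ we have $\dot f\ge\gamma$. So $f$ reaches $1-3\gamma/\lambda$ within a further time $O(1)$, and never falls below it. From then on, $|(\log A)'-\lambda|\le4\gamma$. Therefore

$$\frac{\ell}{\lambda+4\gamma}-O(1)\le t_\eta\le\frac{\ell}{\lambda-4\gamma}+O(1).$$

The half-rise follows within time $O(1)$. Indeed, until it occurs, (6) gives $\dot u_0\ge sA/2\ge su_0/2$. On $[t_\eta,t_\eta+1]$, $A$ is bounded below independently of $\alpha$, so $u_0$ reaches a positive level independent of $\alpha$. It then grows exponentially, and $v\ge u_0^2$.

Letting $\alpha\to0$ and then $\eta\to0$ gives $t_{1/2}^{\rm dRL}\sim\ell/\lambda$. The same argument for the single level $a=0$ gives $t_{1/2}^{\rm cRL}\sim\ell/s$.

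**Part (c).** From $e_a-\mu=a\,\mathbb E|r-e_a|$ we get $(e_a-\mu)^2\le a^2\big(1+(e_a-\mu)^2\big)$. Thus $|e_a-\mu|\le|a|/\sqrt{1-a^2}$. Since $G_a^\circ=s+a\,\mathbb E[x|r-e_a|]$ and $\mathbb E|x|\le1$,

$$\tfrac12(G_a^\circ+G_{-a}^\circ)\ge s-\tfrac12|a|\,|e_a-e_{-a}|\ge s-\frac{a^2}{\sqrt{1-a^2}}.$$

Summing over opposite pairs of levels gives

$$\lambda^2\ge\sum_a\Big(s-\frac{a^2}{\sqrt{1-a^2}}\Big)_+^2\ge\frac{s^2}4\,n(cs)\ge c\,\Lambda(s)^2.$$

For the reverse bound, apply Lemma 4 with $\zeta=1/20$ and $\delta=s$, and take $(x,r)=(\xi,y)$. Then $G_a^\circ=N_a(e_a)$, so $\lambda^2\le s^2n(320s)\le C\Lambda(s)^2$. ∎

**Comparison with the surrogate.** Let $x=\pm1$ be equiprobable, with conditional expectiles $e_{\pm,a}$. The surrogate singular value is $s^{\rm dRL}=\frac12|e_+-e_-|$. We have

$$\pm G_a^\circ=\mathbb E[\psi_a(r-e_a)\mid x=\pm1]=k_{\pm,a}(e_{\pm,a}-e_a)$$

for some $k_{\pm,a}\in[\kappa,2]$. Hence $\kappa s^{\rm dRL}\le\lambda\le2s^{\rm dRL}$.

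## D UPPER BOUND FOR ANY NUMBER OF STATES

Throughout this section, $\alpha\le(\varepsilon/M)^4$.

### D.1 The residual cannot stay constant

**Lemma 5.** *If $\lambda=\|G(t_0)\|>0$, there is a time $t_1\in[t_0,t_0+C\ell/\lambda]$ with $\|G(t_1)-G(t_0)\|>\lambda/(8d)$.*

*Proof.* Let $\dot\Phi=\widehat G\Phi$ with $\Phi(0)=I$, and let $J=\mathrm{diag}(I_d,-I_M)$. Since $\widehat GJ+J\widehat G=0$, we have $\Phi^{-1}=J\Phi^\top J$ and $\Phi J\Phi^\top=J$. The initialization gives $QQ^\top=\frac{\alpha^2}2\Phi(I+J)\Phi^\top$, so

$$\Phi\Phi^\top=2QQ^\top/\alpha^2-J.$$

By (5), $\|\Phi^{-1}\|^2=\|\Phi\|^2\le C\sqrt M/\alpha^2$. Consequently, for all $t$,

$$\|\Phi(t)\Phi(t_0)^{-1}\|\le C\alpha^{-3}.\tag{7}$$

Suppose that $\|G(t)-G(t_0)\|\le\gamma:=\lambda/(8d)$ on $[t_0,t_0+w]$. At most $d$ eigenvalues of $\widehat G(t_0)$ exceed $\lambda/2$. So there is an eigenvalue $\beta>\lambda/2$ such that all smaller eigenvalues are at most $\beta-\lambda/(2d)$.

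Solve $\dot q=\widehat Gq$ from a unit top eigenvector at time $t_0$. Let $X$ and $Y$ be the norms of the components of $q$ in the eigenspaces of $\widehat G(t_0)$ with eigenvalues $\ge\beta$ and $<\beta$. Whenever $X=Y$,

$$\tfrac12(X^2-Y^2)'\ge\Big(\frac\lambda{2d}-2\sqrt2\gamma\Big)X^2>0.$$

Thus $Y<X$ throughout, and $\dot X\ge(\beta-\sqrt2\gamma)X\ge\lambda X/4$. By (7), $e^{\lambda w/4}\le C\alpha^{-3}$, so $w\le C\ell/\lambda$. ∎

### D.2 Decay of the excess loss

**Lemma 6.** *For every $\omega>0$, we have $\mathcal E(t)\le\omega^2$ once*
$$t\ge C\big(1+\log_+(M/\omega^2)+d^{7/2}\ell^2/\omega\big).$$

*Proof.* Fix $K>0$. Divide the time during which $K\le\mathcal E\le2K$ into windows of length $2w$, where $w=C_1\ell\sqrt{d/K}$ and $C_1$ is a large constant. At most one window is incomplete. Consider a complete window, and let $D=\int|\dot\theta|^2$ be the loss decrease across it. Choose $t_0$ in its first half with $|\dot\theta(t_0)|^2\le D/w$. By (3), one of two cases holds.

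*Case 1: $|g(t_0)|^2\ge\kappa K$.* Then $w\le D/(\kappa K)$. The decreases $D$ sum to at most $K$, so such windows have total length at most $2/\kappa$.

*Case 2: $\lambda^2:=\|G(t_0)\|^2\ge\kappa K/d$.* Take $t_1$ from Lemma 5. For large $C_1$, we have $t_1-t_0\le C\ell/\lambda\le w$. Let $\Delta$ denote increments from $t_0$ to $t_1$. Then $|\Delta\theta|^2\le(t_1-t_0)D$. The loss does not increase, so strong convexity gives

$$\begin{aligned}\tfrac\kappa2\big(|\Delta W|^2+|\Delta b|^2\big)&\le\langle G(t_0),\Delta W\rangle+g(t_0)\cdot\Delta b\\&=\langle\dot\theta(t_0),\Delta\theta\rangle+\langle G(t_0),\Delta U\,\Delta A\rangle\\&\le D+\tfrac\lambda2|\Delta\theta|^2\le C\ell D.\end{aligned}$$

The gradient is 2-Lipschitz and $\|\Delta G\|>\lambda/(8d)$, so the left side is at least $c\lambda^2/d^2$. Hence $D\ge cK/(d^3\ell)$, and there are at most $Cd^3\ell$ such windows.

The excess loss therefore falls from $2K$ to $K$ within time $C+Cd^{7/2}\ell^2/\sqrt K$. Sum over $K=2^j\omega^2$, $j\ge0$, using $\mathcal E(0)\le M/2$. ∎

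### D.3 From excess loss to value error

**Lemma 7.** *For all $t>0$ and $0<\eta\le1$,*
$$\Big(\frac2t\int_{t/2}^t\mathrm{err}^2\Big)^{1/2}\le2\sqrt{\frac{\mathcal E(t/2)}{n(\eta)}}+C\eta.$$

*Proof.* For a time-dependent random variable $f$, write $[f]^2=t^{-1}\int_0^t\|f\|_2^2$. Let $\phi_a=(u_a,b_a)$ be the readout of level $a$. Let $F$ be the time-dependent linear map $(u,b)\mapsto u\cdot Ax+b$ into $L^2$. Then

$$\hat y_a=F\phi_a,\qquad \dot\phi_a=F^*\Psi_a,\qquad \Psi_a:=r-\hat y_a+a|r-\hat y_a|.$$

Convexity of $\rho_a$ gives

$$\tfrac12(|\phi_a|^2)'=\mathbb E[\hat y_a\Psi_a]\le\mathbb E\rho_a(r)-\mathbb E\rho_a(r-\hat y_a).$$

Integrating from $\phi_a(0)=0$ yields $[r-\hat y_a]^2\le2/\kappa$.

Next, suppose that $\dot\phi=F^*(f-F\phi)$ and $\phi(0)=0$. Then $(|\phi|^2)'=\|f\|_2^2-\|F\phi\|_2^2-\|f-F\phi\|_2^2$, so

$$[F\phi]\le[f],\qquad [f-F\phi]\le[f].\tag{8}$$

Apply (8) to $\phi=\phi_a-\phi_{-a}$, for which $f=a(|r-\hat y_a|+|r-\hat y_{-a}|)$. This gives $[\hat y_a-\hat y_{-a}]\le C|a|$.

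Let bars denote averages over the symmetric set of levels with $a^2\le\eta$. Apply (8) to $\phi=\bar\phi-\phi_0$, for which

$$f=\overline{\tfrac a2\big(|r-\hat y_a|-|r-\hat y_{-a}|\big)},\qquad f-F\phi=\bar\Psi-\Psi_0.$$

The previous estimate gives $[f]\le C\eta$, and hence $[\bar\Psi-\Psi_0]\le C\eta$.

Let $\Pi$ be the orthogonal projection onto affine functions of $x$. Then $\Pi\Psi_0=V^*-\hat y_0$. By whitening and (3),

$$\|\Pi\bar\Psi\|_2^2\le\frac{|G|^2+|g|^2}{n(\eta)}\le\frac{4\mathcal E}{n(\eta)}.$$

The triangle inequality on $[t/2,t]$ and the monotonicity of $\mathcal E$ finish the proof. ∎

### D.4 Proof of Theorem 2(a) and (c)

For (a), choose $\eta=c\varepsilon$ so that the last term in Lemma 7 is at most $\varepsilon/2$. Apply Lemma 6 at time $t/2$ with $\omega=\frac\varepsilon4\sqrt{n(\eta)}\ge c\Lambda(\varepsilon)$. The first term in Lemma 7 is then also at most $\varepsilon/2$.

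For (c), the cRL residual is $G=(v^*-v)^\top$, so $v$ stays parallel to $v^*$. Its scalar coordinate and the bias satisfy

$$\dot v=\sqrt{\alpha^4+4v^2}\,(s-v),\qquad b_0=\mu(1-e^{-t}).$$

Equivalently, $\big(\operatorname{arsinh}(2v/\alpha^2)\big)'=2(s-v)$.

It follows that $v\le\alpha^2e^{2st}/4\le\alpha/4$ for $t\le\ell/(2s)$. The error exceeds $\varepsilon$ on this interval, which proves the lower bound.

Conversely, $v$ reaches $s/2$ by time $\operatorname{arsinh}(s/\alpha^2)/s\le3\ell/s$. After that, $s-v$ decays exponentially at rate at least $s$. Since $\log(1/\varepsilon)\le\ell$ and $s\le1$, the error is at most $\varepsilon$ from time $C\ell/s$ on. ∎

## E LOWER BOUND WITH THREE STATES

We prove Theorem 2(b). Small constants $\eta$, $\zeta$ and $s_0<\zeta/4$ will be chosen in that order, depending only on $\bar a$.

### E.1 The task

Put $\delta=3\varepsilon$ and $m=\sqrt{s^2-\delta^2}$, and take $(\xi,y)$ from Lemma 4. For a small $p>0$, define three states.

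- With probability $1-p$, let $x=\big(-\sqrt{p/(1-p)},\,0\big)$ and $r=0$.
- With probability $p$, let $x=\big(\sqrt{1-p},\,\xi\big)/\sqrt p$ and $r=\big(y+m/\sqrt{1-p}\big)/\sqrt p$. The two values of $\xi$ give the other two states.

The inputs are centered and whitened, $\mathbb Er^2\le1$, and $v^*=(m,\delta)$. The signal is therefore $s$.

Let $w_1,w_2$ be the columns of $W$. Each $\rho_a$ is positively homogeneous of degree two. So as $p\to0$, the loss and its gradient converge uniformly on the ball in (5) to those of

$$L^0(W)+\sum_a\rho_a(-b_a),\qquad L^0(W)=\sum_a\mathbb E\rho_a(y+m-w_{1,a}-\xi w_{2,a}).$$

In particular, $\dot b_a=\psi_a(-b_a)+o(1)$. Since $b(0)=0$ and $b_a\psi_a(-b_a)\le-\kappa b_a^2$, we get $b=o(1)$ uniformly in $t$ and $\alpha$. Thus, along the flow, $L-L^0(W)$ and $G-G^0(W)$ tend to zero uniformly in $t$ and $\alpha$, where $G^0=-\nabla L^0$.

We now rescale. Divide $W,G,G^0$ by $\sqrt M$, divide $A,U$ by $M^{1/4}$, divide losses by $M$, and multiply time by $\sqrt M$. The weight equations keep their form, and $\dot L\le-|\dot Q|^2$. The initial scale becomes $\tilde\alpha=\alpha M^{-1/4}$. By (5), all weights and residuals are bounded by $C$. Define

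$$\nu=\delta\sqrt{n(16\delta/\zeta)/M}\in[\delta/\sqrt M,\ \delta],\qquad z=(m+e_a)_a/\sqrt M,$$

where $e_a$ are the expectiles of $y$. Fix $p$ so small that, in the new units, $|G-G^0(W)|\le\nu$ and $|L-L^0(W)|\le\nu^2$ for all $t$ and $\alpha$.

The function $L^0$ is $\kappa$-strongly convex with a 2-Lipschitz gradient. Also $G_1^0(z,0)=0$, where subscripts denote columns. Together with Lemma 4, this gives $|G^0(z,0)|\le\nu$ and

$$|G_1|\ge\kappa|w_1-z|-2|w_2|-\nu,\tag{9}$$

$$G_2=-Kw_2+N,\qquad |N|\le2\nu+6\zeta|w_1-z|.\tag{10}$$

Here $K$ is diagonal with entries in $[\kappa,2]$. It consists of the difference quotients of $-G_2^0$ in $w_2$.

At the origin, $|G_2^0(0)|\le2\zeta$ and $G_1^0(0)=(m+a\,\mathbb E|y+m|)_a/\sqrt M$. The average of $a^2$ over the grid is at least $\bar a^2/3$. Hence $\lambda_1:=|G_1^0(0)|$ lies in $[c,C]$.

Let $\sigma(t)$ be the smaller singular value of $A$. For any fixed vector $k$, (2) and (4) give

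$$(|A^\top k|^2)'\le2\|G\|\,|Uk|\,|A^\top k|\le2\|G\|\,|A^\top k|^2.$$

Therefore, for $t\ge t_0$,

$$\sigma(t)\le\sigma(t_0)\exp\int_{t_0}^t\|G\|.\tag{11}$$

### E.2 The first mode grows alone

Let $t_0$ be the first time at which $|Q|=\eta$, and let $\bar G$ have columns $G_1^0(0)$ and $0$. For small $\eta$ and $\zeta\le\eta^2$, on $[0,t_0]$ we have

$$|G-\bar G|\le2\eta^2+2\zeta+\nu\le\lambda_1/100.$$

The symmetric block matrix associated with $\bar G$ has eigenvalues $\pm\lambda_1$ and $0$. Let $X$ and $Y$ be the norms of the components of $Q$ along its top eigenvector and orthogonal to it. Initially $X^2=\tilde\alpha^2/2$ and $Y^2=3\tilde\alpha^2/2$. While $Y\le2X$,

$$\dot X\ge0.9\lambda_1X,\qquad \dot Y\le0.1\lambda_1X.$$

So $Y<2X$ persists. It follows that $t_0$ is finite, with $e^{0.9\lambda_1t_0}\le1/\tilde\alpha$. The loss decrease up to $t_0$ is at least

$$\int_0^{t_0}\dot X^2\ge0.45\lambda_1\big(X(t_0)^2-X(0)^2\big)\ge c\eta^2.\tag{12}$$

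By (4), $\|UA^{-\top}\|\le1$. So $(\log\det A)'=\langle UA^{-\top},G\rangle$ is at most the nuclear norm of $G$, which is at most $1.1\lambda_1$. Thus $\det A(t_0)\le\tilde\alpha^{2-11/9}\le\tilde\alpha^{3/4}$. Since $\|A(t_0)\|\ge\eta/2$,

$$\sigma(t_0)\le2\tilde\alpha^{3/4}/\eta.\tag{13}$$

### E.3 The network approaches a rank-one plateau

Let $t\ge t_0$. By (12) and convexity,

$$c\eta^2-2\nu^2\le L^0(0)-L^0(W)\le\langle G^0(0),W\rangle\le C|w_1|+C\zeta.$$

For $\zeta$ small enough, this gives $|w_1|\ge c\eta^2$. From here on, constants may depend on $\eta$ but not on $\zeta$.

Let $A_1,A_2$ be the columns of $A$. Since $w_1=UA_1$, we have $|A_1|\ge c$. Write $A_2=\beta A_1+A_\perp$ with $A_\perp\perp A_1$. Then $|\beta|\le C$ and $|A_\perp|=\det A/|A_1|\le C\sigma$. Also

$$w_2=\beta w_1+UA_\perp,\qquad\text{so}\qquad|\beta|+|A_2|\le C(|w_2|+\sigma).\tag{14}$$

Put $q=|\dot Q|$ and $S=|w_1-z|$. From $A_2\cdot\dot A_2=w_2\cdot G_2$, (10) and (14),

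$$\kappa|w_2|^2\le Cq(|w_2|+\sigma)+|w_2|(2\nu+6\zeta S).$$

Considering the cases $|w_2|\le\sigma$ and $|w_2|>\sigma$ separately gives

$$|w_2|\le C(q+\sigma+\nu+\zeta S).$$

Next, $\dot UA_1=|A_1|^2(G_1+\beta G_2)$, so $|G_1|\le C(q+|G_2|)$. By (9) and (10),

$$S\le C(q+\sigma+\nu+\zeta S).$$

Fix $\zeta$ small enough to absorb the last term. The distance $Z=|W-(z,0)|$ then satisfies

$$Z\le C(q+\sigma+\nu).\tag{15}$$

Let $H=L-L^0(z,0)$. Strong convexity, smoothness and $|G^0(z,0)|\le\nu$ give

$$cZ^2-C\nu^2\le H\le C(Z^2+\nu^2).$$

As long as $\sigma\le\nu$, (15) therefore yields $\dot H\le-q^2\le-cH+C\nu^2$. Since $|G|\le2Z+2\nu$, it follows that

$$Z+|G|\le C\big(e^{-c(t-t_0)}+\nu\big).\tag{16}$$

By (11) and (13), $\sigma(t)\le C\tilde\alpha^{3/4}e^{C\nu t}$ as long as $\sigma\le\nu$. Set $t_*=c_1\log(1/\tilde\alpha)/\nu$ with $c_1$ a small constant. For $t\le t_*$ and small $s_0$, this bound gives

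$$\sigma(t)\le C\tilde\alpha^{1/2}\le C\varepsilon^2/M^2<\nu.\tag{17}$$

By continuity, (16) and (17) hold on all of $[t_0,t_*]$.

### E.4 The plateau has value error above ε

Both $t_0$ and $\log(1/\nu)$ are at most $C\log(1/\tilde\alpha)$, and $\nu\le s_0$. For small $s_0$, we therefore have $t_*/2\ge t_0$, and the exponential in (16) is at most $\nu$ on $[t_*/2,t_*]$. On this interval, (14), (16) and (17) give $|\beta|\le C\nu\le C\delta$.

Return to the original units. The row $a=0$ of the identity in (14) gives

$$|v_2|\le C\delta|v_1|+C\sqrt M\,\tilde\alpha^{1/2}\le C\delta|v_1|+\delta/4.$$

Suppose that $\mathrm{err}<\delta/2$ at some time in the interval. Since $v^*=(m,\delta)$, this forces $v_2>\delta/2$ and $|v_1|\le2s$. The last display then gives $|v_2|\le Cs\delta+\delta/4\le\delta/2$ for $s\le s_0$, a contradiction.

Hence $\mathrm{err}\ge\delta/2>\varepsilon$ throughout the interval, and

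$$T^{\rm dRL}(\varepsilon)\ge\frac{t_*}{\sqrt M}\ge\frac{c_1\ell}{\delta\sqrt{n(16\delta/\zeta)}}\ge\frac{c\,\ell}{\Lambda(\varepsilon)}.$$

The last constant depends on $\zeta$, which was fixed in terms of $\bar a$. ∎
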